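# A Sharp Sample Size Threshold For Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning fits a tilting: a change of measure that turns the product of two unknown marginals into the joint distribution of paired data. We determine how many pairs this takes, as a function of the data distribution $\mu$. If $r$ is the true tilting, the threshold is $e^{\Lambda}$, where
$$\Lambda=\max_{0\le\lambda\le1}\frac{-\log \mathbb E_\mu\, r^{-\lambda}}{1+\lambda}.$$
Below the threshold, no procedure valid for all marginals can determine even the temperature. For every $\mu$ with a positive tilting, we construct statistically indistinguishable distributions that obey the same model exactly, with the same encoders, at a different temperature. Above the threshold, in regular log-linear models, the sigmoid form of the joint loss recovers all parameters and supplies a confidence set valid for all marginals. The conditional (CLIP) loss has no minimizer until a strictly larger threshold. For Gaussian data with dimension $d$ and mutual information $I$, we locate both thresholds for the logarithm of the sample size to within $O(\sqrt I+\log d)$. When each canonical correlation is small, the optimal sample size is $e^{(3-2\sqrt2+o(1))I}$, whereas CLIP needs $e^{(1/4+o(1))I}$.

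## 1 Introduction

Baptista, Stuart and Tran [3] describe bimodal contrastive learning as the search for a tilting of the product of the data marginals. Working with infinite data, they compare the standard loss, which matches conditionals, with a loss that matches the joint distribution. We ask how much data is needed before the tilting can be learned at all, and which loss learns it first. Subsection 1.1 explains the question and Subsection 1.2 gives two examples. Subsection 1.3 lists the results, Subsection 1.4 discusses earlier work, and Subsection 1.5 fixes notation.

### 1.1 Context

Let $\mu$ be the law of a pair $(u,v)$, such as an image and its caption, and write
$$\mu(du,dv)=r(u,v)\,\mu_u(du)\,\mu_v(dv).$$
A contrastive method models the tilting $r$ and assumes nothing about the marginals $\mu_u,\mu_v$. This is its main attraction, since the marginals may be far more complicated than the dependence between them.

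To rank candidates it suffices to know $r$ up to an increasing transformation. Conditional sampling and uncertainty quantification need more. A wrong temperature replaces $r$ by a power $r^\beta$, which preserves all rankings but changes the conditional distributions.

When the modalities are strongly dependent, matched and mismatched pairs are so easy to tell apart that a finite sample may contain no ambiguous pair. A typical matched pair has $r\approx e^I$, where $I$ is the mutual information. One might therefore expect to need $e^I$ samples, or $e^{I/2}$ if all mismatched pairs are used. We show that the true threshold can be exponentially smaller than both, and that the choice of loss decides whether it is attained.

### 1.2 Illustrative Examples

**Cosine Similarity.** Let $u,v$ be uniform on the unit sphere of $\mathbb R^d$, with $r\propto\exp(\theta\langle u,v\rangle)$. This is the CLIP model with known encoders, and only the inverse temperature $\theta$ remains to be learned. If $\theta$ is proportional to $d$, a learner who is not told the marginals needs exponentially many samples to determine this one number. We find the exponent.

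**Gaussian Pairs.** Take $n$ independent copies of the two-dimensional Gaussian used for illustration in [3], whose correlation is $2/3$. Then $I\approx0.294\,n$. The sigmoid loss learns the tilting from about $e^{0.059n}$ pairs, and no procedure valid for all marginals has a smaller exponent. The CLIP loss needs about $e^{0.084n}$ pairs.

### 1.3 Contributions and Paper Overview

- **(C1)** We show that any function lying sufficiently far below the true tilting, and large on most matched pairs, is the *exact* tilting (up to normalization) of distributions that cannot be told apart from the data distribution.
- **(C2)** We deduce that every data distribution with a positive tilting requires order $e^\Lambda$ samples, whatever the procedure.
- **(C3)** We show that the sigmoid loss, a discretization of the joint loss of [3], attains the exponent $\Lambda$ in regular log-linear models.
- **(C4)** We show that the CLIP loss has a strictly larger exponent whenever the modalities are dependent.
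- **(C5)** In the Gaussian setting we give explicit sharp thresholds for both losses at every batch size.

Section 2 formulates the problem. Section 3 states the main theorem and addresses (C1)–(C4). Section 4 addresses (C5), and Section 5 discusses limitations. The proofs are in the appendices.

### 1.4 Literature Review

The conditional loss is that of InfoNCE [19] and CLIP [21]. The sigmoid loss is due to Zhai et al. [25], who observed that it outperforms CLIP at small batch sizes. It is an instance of noise-contrastive estimation [9], and its population minimizer identifies $\log r$ [23]. The tilting viewpoint and the joint loss are taken from [3]. Subsequent work has studied which tiltings can be represented or approximated [14, 24].

Ma and Collins [15] prove consistency and asymptotic normality for binary and ranking noise-contrastive estimation. They show that both approach Fisher efficiency as the number of negatives grows, with the distribution held fixed. Generalization bounds for CLIP appear in [13, 18]. These results do not locate a threshold in the strongly dependent regime.

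That regime is known to be hard. McAllester and Stratos [17] show that distribution-free lower confidence bounds on mutual information cannot exceed $O(\log N)$. We borrow their idea of hiding a discrete distribution behind the birthday bound. Our alternatives must in addition satisfy a prescribed parametric model exactly. The difficulty of estimating large density ratios by classification is discussed in [22], and exponential lower bounds for a particular noise-contrastive estimator are proved in [11].

Our exponents come from coding theory: they are those of the dependence-testing bound [20] and of Gallager's random coding bound [8]. The closest earlier work is on Gaussian database alignment, where the distribution is known and the pairing is not. Dai, Cullina and Kiyavash [7] show that thresholding recovers the pairing when $I\ge(1+\sqrt2)^2\log N+\omega(1)$, and that row maximization does so when $I\ge4\log N+\omega(1)$. Separated data admit no logistic maximum likelihood estimate [1], so our statements that a minimizer does not exist are simple consequences of these known ideas.

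To our knowledge, the rest is new: the lower bound for all procedures, the matching upper bound, and hence the optimality of one loss and the suboptimality of the other. The proofs use a covariance identity of Chatterjee [6], a thinning in the spirit of Matérn [16], and the self-concordance argument of Bach [2].

### 1.5 Notation

The spaces $\mathcal U,\mathcal V$ are standard Borel. A finite measure $\pi$ on $\mathcal U\times\mathcal V$ has marginals $\pi_u,\pi_v$. We put $\mu_\otimes=\mu_u\otimes\mu_v$ and assume throughout that $r=d\mu/d\mu_\otimes$ exists and takes values in $(0,\infty)$. Then $\int r(u,v)\mu_v(dv)=1$ for almost every $u$, and symmetrically. We write $I=\mathbb E_\mu\log r$.

We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the total variation norm, normalized so that probability measures have norm one. Unless stated otherwise, $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$. Their values may change from line to line.

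## 2 Contrastive Learning From Finite Data

For a positive measurable function $\rho$, let $\mathcal M(\rho)$ be the set of probability measures $\mu'$ satisfying
$$\mu'=c\,\rho\;\mu'_u\otimes\mu'_v\quad\text{for some constant }c>0 .$$
These are the data distributions that the tilting model of [3] reproduces without error. Given features $\phi:\mathcal U\times\mathcal V\to\mathbb R^p$, we put $\mathcal M_\theta=\mathcal M(e^{\langle\theta,\phi\rangle})$. This covers the learning of a temperature, and of an unconstrained bilinear head on fixed encoders.

**Data Assumption 2.1.** We observe $N$ independent pairs $(u^i,v^i)$ with law $\mu\in\mathcal M_{\theta^*}$, and $\mu\neq\mu_\otimes$. The indices are divided into fixed batches of size $B\ge2$.

We write $i\sim j$ if $i$ and $j$ share a batch, allowing $i=j$. We put $b=B-1$ and $\phi_{ij}=\phi(u^i,v^j)$. The case $B=N$ is called *full batch*. Subsection 2.1 defines the two losses, and Subsection 2.2 says what it means to learn $\theta^*$.

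### 2.1 Discrete Learning Problems

For $j\sim i$ define
$$p(u^j|v^i;\theta)=\frac{e^{\langle\theta,\phi_{ji}\rangle}}{\sum_{l\sim i}e^{\langle\theta,\phi_{li}\rangle}},$$
and define $p(v^j|u^i;\theta)$ symmetrically.

**Optimization Problem 2.2.** Minimize over $\theta\in\mathbb R^p$
$$\mathsf L^N_{\sf clip}(\theta)=-\frac1{2N}\sum_{i=1}^N\Big[\log p(u^i|v^i;\theta)+\log p(v^i|u^i;\theta)\Big].$$

The second loss treats the normalizing constant as a parameter. Put $\Phi=(\phi,1)$ and $\vartheta=(\theta,c)$, so that $r=e^{\langle\vartheta^*,\Phi\rangle}$ for some $\vartheta^*=(\theta^*,c^*)$. Let $y_{ii}=1$, and $y_{ij}=-1$ for $i\ne j$. The probability that the model assigns to the wrong label of the pair $(u^i,v^j)$ is
$$\omega_{ij}(\vartheta)=\Big(1+\exp\big[y_{ij}(\langle\vartheta,\Phi_{ij}\rangle-\log b)\big]\Big)^{-1}.$$

**Optimization Problem 2.3.** Minimize over $\vartheta\in\mathbb R^{p+1}$
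$$\mathsf L^N_{\sf sig}(\vartheta)=-\frac1N\sum_{i\sim j}\log\big(1-\omega_{ij}(\vartheta)\big).$$

**Remark 2.4.** Let $s=\langle\vartheta,\Phi\rangle$ be $\mu$-integrable. By monotone convergence, $\mathbb E\mathsf L^N_{\sf sig}-\log b\to-\mathbb E_\mu s+\mathbb E_{\mu_\otimes}e^s$ as $B\to\infty$. Minimizing the limit over $c$ gives
$$1-\mathbb E_\mu\langle\theta,\phi\rangle+\log\mathbb E_{\mu_\otimes}e^{\langle\theta,\phi\rangle},$$
which is the joint loss of [3] plus one. The two problems are thus discrete versions of the conditional and joint problems of that paper.

### 2.2 Learning With Unknown Marginals

An estimator that always returns $\theta^*$ is perfect at $\mu$. A sample complexity for an individual distribution must therefore require that the procedure not be confidently wrong elsewhere. We use the standard notion of honesty [12]. Fix $\delta\in(0,1/2)$.

**Definition 2.5.** A data-dependent set $\widehat\Theta\subseteq\mathbb R^p$ is *honest* if $\mathbb P_{\mu'}(\theta\in\widehat\Theta)\ge1-\delta$ for all $\theta\in\mathbb R^p$ and all $\mu'\in\mathcal M_\theta$.

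The tilting can be learned at $\mu$ if some honest set is small when the data come from $\mu$.

The sigmoid loss suggests such a set. Choose $R\ge1$, clip the features to $\bar\Phi=\Phi/\max(R,|\Phi|)$, and put
$$T(\vartheta)=\sum_{i\sim j}\omega_{ij}(\vartheta),\qquad g(\vartheta)=-\sum_{i\sim j}y_{ij}\,\omega_{ij}(\vartheta)\,\bar\Phi_{ij}.$$
Here $T$ is a soft count of training errors. When no clipping occurs, $g$ is proportional to the gradient of the loss. With $C_0$ the absolute constant of Lemma B.1 and $K=8C_0/\delta$, define
$$\widehat\Theta_{\sf sig}=\Big\{\theta:\ |g(\theta,c)|^2\le K\big(T(\theta,c)+K\big)\text{ for some }c\Big\}.\tag{2.1}$$

## 3 The Sample Size Threshold

Subsection 3.1 states the main theorem. Subsections 3.2–3.4 give the more general results from which its three parts follow.

### 3.1 Main Result

For $\lambda\in[0,1]$ define
$$\psi(\lambda)=-\log\int r^{1-\lambda}d\mu_\otimes,\qquad \psi_{u|v}(\lambda)=-\log\int\Big(\int r^{\frac1{1+\lambda}}d\mu_u\Big)^{1+\lambda}d\mu_v,$$
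and define $\psi_{v|u}$ symmetrically. Thus $\psi(\lambda)/\lambda$ is the Rényi divergence of order $1-\lambda$ between $\mu$ and $\mu_\otimes$, and $\psi_{u|v}$ is Gallager's function. All three functions are continuous by dominated convergence. For any one of them, $f$, put
$$\Lambda[f]=\max_{\lambda\in[0,1]}\frac{f(\lambda)}{1+\lambda},\qquad E[f]=\max_{\lambda\in[0,1]}\big(f(\lambda)-\lambda\log b\big).$$
We abbreviate
$$\Lambda=\Lambda[\psi],\quad \Lambda_{\sf clip}=\min\big(\Lambda[\psi_{u|v}],\Lambda[\psi_{v|u}]\big),\quad E_{\sf sig}=E[\psi],\quad E_{\sf clip}=\min\big(E[\psi_{u|v}],E[\psi_{v|u}]\big).$$
With a full batch we have $N/2\le b\le N$, and the definitions give
$$\log N\le\Lambda[f]\ \Rightarrow\ E[f]\ge\Lambda[f],\qquad \log N\ge\Lambda[f]\ \Rightarrow\ E[f]\le\Lambda[f]+\log2.\tag{3.1}$$

The function $\psi$ vanishes at both endpoints and is positive between them. Hence the maximum defining $\Lambda$ is attained at some $\lambda_*\in(0,1)$. We set
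$$\beta=\max(\lambda_*,1-\lambda_*)<1.$$

The upper bound needs a regularity condition on the probability measures $Q_\lambda=e^{\psi(\lambda)}r^{1-\lambda}\mu_\otimes$, which interpolate between $\mu$ and $\mu_\otimes$.

**Definition 3.1.** The model is *regular at scale* $W\ge1$ if, for all $\lambda\in[0,1]$:

1. $|\vartheta^*|\le e^W$ and $\mathbb E_{Q_\lambda}\exp(e^{-W}|\Phi|)\le2$;
2. $\operatorname{Var}_{Q_\lambda}(\log r)\le W^2$;
3. $Q_\lambda\big(|\langle\xi,\Phi\rangle|\ge e^{-W}\big)\ge1/200$ for every unit vector $\xi$.

For such a model we take $R=e^W\log(2000N^2/\delta)$ in (2.1). In both examples of Subsection 1.2, $W$ is of order $\sqrt\Lambda$.

**Theorem 3.2.** *Let Data Assumption 2.1 hold with $B=N$.*

*(a) Every honest set contains both $\theta^*$ and $\beta\theta^*$ with probability at least $1-2\delta-C(Ne^{-\Lambda})^{1/2}$.*

*(b) The set $\widehat\Theta_{\sf sig}$ is honest. Suppose the model is regular at scale $W$ and $\log N\ge\Lambda+C_\delta W$. Then, with probability at least $1-\delta$, the loss $\mathsf L^N_{\sf sig}$ has a unique minimizer $(\hat\theta,\hat c)$, and*
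$$\hat\theta\in\widehat\Theta_{\sf sig}\subseteq\big\{\theta:|\theta-\theta^*|\le(e^\Lambda/N)^{1/4}\big\}.$$

*(c) We have $\Lambda_{\sf clip}>\Lambda$, and the probability that $\mathsf L^N_{\sf clip}$ has a minimizer is at most $4Ne^{-\Lambda_{\sf clip}}$.*

Part (a) follows from Corollary 3.4. Parts (b) and (c) follow from Theorems 3.6 and 3.8, together with (3.1). Only part (b) uses regularity.

### 3.2 Arbitrary Procedures

The next theorem is the main technical result. Its proof is in Appendix A.

**Theorem 3.3.** *Let $\eta=10^{-3}$, let $\rho:\mathcal U\times\mathcal V\to(0,\infty)$ be measurable, and let $G$ be a measurable subset of $\{\rho\le\eta r\}$. Put*
$$\varepsilon=N\int_{G^c}(r+\rho)\,d\mu_\otimes+N^2\int_G\rho^{-1}d\mu.$$
*There is a random, finitely supported probability measure $\mu'$, always belonging to $\mathcal M(\rho)$, such that*
$$\big\|\mathbb E(\mu')^{\otimes N}-\mu^{\otimes N}\big\|\le C\sqrt\varepsilon.$$

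The idea is to plant pairs $(u,v)$ and give each of their two coordinates mass $1/\rho(u,v)$. Tilting the product measure by $\rho$ then gives the pair that same mass. The difficulty comes from cross pairs, formed from two different planted pairs. They destroy exact membership of $\mathcal M(\rho)$, and they may carry much more than $1/N$ of the mass, so that they appear in the sample. We restore exactness by thinning and reweighting. We then choose the planting density so that planted and cross pairs together imitate $\mu$.

**Corollary 3.4.** *For every $\mu\ne\mu_\otimes$ and every $N$, there is a random $\mu'\in\mathcal M(r^\beta)$ with*
$$\big\|\mathbb E(\mu')^{\otimes N}-\mu^{\otimes N}\big\|\le C\,(Ne^{-\Lambda})^{1/2}.$$

Under Data Assumption 2.1 we have $\mathcal M(r^\beta)=\mathcal M_{\beta\theta^*}$. An honest set contains $\beta\theta^*$ with probability at least $1-\delta$ under each realization of $\mu'$, and hence under the mixture. Transferring this event to $\mu^{\otimes N}$, and using honesty at $\mu$, proves Theorem 3.2(a).

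**Remark 3.5.** Corollary 3.4 does not involve a parameterization. It applies to arbitrary encoders with a learnable temperature, provided they can represent $r$. Since it concerns the law of the raw data, it covers every loss and every scheme for selecting negatives.

### 3.3 Joint Loss

The following theorem is proved in Appendix B.

**Theorem 3.6.** *Let Data Assumption 2.1 hold, and put $x=\log N-E_{\sf sig}$.*

1. *The set $\widehat\Theta_{\sf sig}$ is honest for every $R\ge1$.*
2. *The probability that $\mathsf L^N_{\sf sig}$ has a minimizer is at most $4e^x$.*
3. *Suppose the model is regular at scale $W$ and $x\ge C_\delta W$. Then, with probability at least $1-\delta$, there is a unique minimizer $(\hat\theta,\hat c)$, and $\hat\theta\in\widehat\Theta_{\sf sig}\subseteq\{\theta:|\theta-\theta^*|\le e^{-x/3}\}$.*

Regularity is verified for two non-Gaussian families in Appendix C.

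**Proposition 3.7.** *(a) The cosine model of Subsection 1.2, with $d\ge4$ and $0<\theta^*\le\bar\theta d$, is regular at scale $C\sqrt d$, where $C$ depends on $\bar\theta$.*

*(b) Let $\mu$ be the law of $n$ independent copies of a fixed model with bounded features, no nontrivial linear combination of which is almost surely constant. Let $\phi$ be the sum of the features over the copies. For large $n$ this model is regular at scale $C\sqrt n$, where $C$ depends on the fixed model.*

In case (b), both $\Lambda$ and $\Lambda_{\sf clip}-\Lambda$ are positive multiples of $n$. The threshold is therefore sharp, and CLIP misses it by an exponential factor.

### 3.4 Conditional Loss

The next theorem is also proved in Appendix B.

**Theorem 3.8.** *Let Data Assumption 2.1 hold. Then $\min(\psi_{u|v},\psi_{v|u})>\psi$ on $(0,1]$. Moreover, with probability at least $1-4Ne^{-E_{\sf clip}}$, the function $a\mapsto\mathsf L^N_{\sf clip}(a\theta^*)$ decreases strictly to zero as $a\to\infty$, so that $\mathsf L^N_{\sf clip}$ has no minimizer.*

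**Remark 3.9.** Both losses learn the temperature from their training errors. CLIP compares a matched pair only with mismatched pairs in its own row or column. The sigmoid loss compares every pair with one common threshold. The second task is harder, so errors appear at a smaller sample size. Theorem 3.2(a) shows that no other task can improve the exponent further.

## 4 Gaussian Setting

Let $\mu=\mathcal N(0,\mathcal C)$ on $\mathbb R^{n_u}\times\mathbb R^{n_v}$, with $d=n_u+n_v$. Assume that the eigenvalues of $\mathcal C$ lie in $[1/\bar c,\bar c]$. In this section and its proofs, constants may depend on $\bar c$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal C_{uu}^{-1/2}\mathcal C_{uv}\mathcal C_{vv}^{-1/2}$, with $\sigma_1>0$. Then $I=-\frac12\sum_k\log(1-\sigma_k^2)$.

We use all quadratic scores: $\langle\theta,\phi\rangle=z^\top\theta z$, where $z=(u,v)$ and $\theta$ is symmetric. They are inner products of the encoders $(Gu,\,u^\top Pu,\,1)$ and $(Hv,\,1,\,v^\top P'v)$. This family contains both Gaussian families of [3], and it also contains the true tilting.

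### 4.1 Explicit Thresholds

The two theorems below are proved in Appendix C.

**Theorem 4.1.** *The Gaussian model is regular at scale $W=C(\sqrt I+\log d)$, and*
$$\psi(\lambda)=\lambda I+\frac12\sum_k\log(1-\lambda^2\sigma_k^2),$$
$$\psi_{u|v}(\lambda)=\psi_{v|u}(\lambda)=\frac\lambda2\sum_k\log\Big(1+\frac{\sigma_k^2}{(1+\lambda)(1-\sigma_k^2)}\Big),$$
$$\Lambda_{\sf clip}=\frac14\sum_k\log\frac{1-\sigma_k^2/2}{1-\sigma_k^2}.$$
*Furthermore $\Lambda\ge(3-2\sqrt2)I$, $\ \Lambda_{\sf clip}\ge\Lambda+I/C$, and $\beta\le1-1/C$.*

In this setting the obstruction in Theorem 3.8 is the only one that CLIP faces.

**Theorem 4.2.** *For any batch size, suppose that $x=\log N-E_{\sf clip}\ge C_\delta W$. Then, with probability at least $1-\delta$, the loss $\mathsf L^N_{\sf clip}$ has a unique minimizer, and it lies within $e^{-x/3}$ of $\theta^*$.*

As $\sigma_1\to0$ we have $\psi/I\to\lambda(1-\lambda)$ and $\psi_{u|v}/I\to\lambda/(1+\lambda)$, uniformly in $\lambda$. The maximum of $\lambda(1-\lambda)/(1+\lambda)$ is $3-2\sqrt2$, attained only at $\sqrt2-1$. This gives the following corollary. We say that a loss *succeeds* if, with probability tending to one, it has a unique minimizer within $o(1)$ of $\theta^*$. It *fails* if, with probability tending to one, it has no minimizer.

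**Corollary 4.3.** *Suppose that $\sigma_1\to0$, $I/\log d\to\infty$ and $(\log N)/I\to a$. With a full batch:*

1. *If $a<3-2\sqrt2\approx0.172$, both losses fail. Every honest set contains $\theta^*$ and $\beta\theta^*$ with probability at least $1-2\delta-o(1)$, and $\beta\to2-\sqrt2$.*
2. *If $3-2\sqrt2<a<1/4$, the sigmoid loss succeeds and the CLIP loss fails.*
3. *If $a>1/4$, both succeed.*

*With a fixed batch size, the transition from failure to success is at $a=1/4$ for the sigmoid loss and at $a=1/2$ for the CLIP loss.*

At a fixed batch size, therefore, the sigmoid loss needs the square root of the data that CLIP needs, to exponential order.

**Remark 4.4.** The ambiguity in the first regime matters for conditional sampling. Using $\beta\theta^*$ in place of $\theta^*$ changes the conditional variance in the $k$-th canonical direction from $1-\sigma_k^2$ to $(1-\sigma_k^2)/(1-(1-\beta)\sigma_k^2)$. A learner who knows that the marginals are Gaussian avoids this with polynomially many samples, by estimating $\mathcal C$. The exponential cost comes from leaving the marginals unmodelled.

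### 4.2 Numerical Illustration

For the Gaussian example of Subsection 1.2, the formulas give $\lambda_*\approx0.48$, $\Lambda\approx0.0588\,n$ and $\Lambda_{\sf clip}=\frac n4\log\frac75\approx0.0841\,n$. At $n=300$ the resulting scales are as follows. They omit the factors $e^{O(W)}$ in the upper bounds.

| Optimal, $e^\Lambda$ | CLIP, $e^{\Lambda_{\sf clip}}$ | $e^{I/2}$ | $e^I$ |
|---|---|---|---|
| $5\times10^{7}$ | $9\times10^{10}$ | $1\times10^{19}$ | $2\times10^{38}$ |

## 5 Discussion and Outlook

With infinite data and a correct model, the conditional and joint losses are both minimized by the true tilting. With finite data, the sample sizes they need differ exponentially, and the sigmoid form of the joint loss has the best possible exponent.

Our lower bound is general. The upper bound requires a regular log-linear model that contains the truth, and this matters: near the threshold the information comes from rare pairs with $r\approx N$, and the model extrapolates it to typical pairs. The alternatives in the lower bound are discrete, so assumptions such as smooth marginals could lower the threshold. We leave open the upper bound for nonlinear encoders, the exact width of the transition, and the optimal exponent when only one conditional is modelled correctly.

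## Appendix A: Proofs of the Lower Bound

We begin with a deterministic construction. Given points $z_k=(u_k,v_k)$ indexed by a finite set $S$, put
$$\rho_{kl}=\rho(u_k,v_l),\qquad w_k=1/\rho_{kk},\qquad q_{kl}=\rho_{kl}+\rho_{lk},\qquad \ell_k(S)=\sum_{l\in S\setminus k}q_{kl}w_l.$$
Call $S$ *admissible* if $\ell_k(S)\le1/4$ for all $k\in S$. Subsets of admissible sets are admissible.

For admissible $S$, consider the linear systems
$$\alpha_k=1-\sum_{l\in S\setminus k}\rho_{lk}w_l\alpha_l,\qquad\gamma_k=1-\sum_{l\in S\setminus k}\rho_{kl}w_l\gamma_l.\tag{A.1}$$
The right sides are contractions of $[0,1]^S$ in the maximum norm. Hence both systems have unique solutions in $[0,1]^S$, and $1-\alpha_k\gamma_k\le\ell_k(S)$. Define
$$\pi_S=\sum_{k,l\in S}\rho_{kl}\,(w_k\alpha_k)(w_l\gamma_l)\,\delta_{(u_k,v_l)}.$$
By (A.1), its marginals are $\sum_kw_k\alpha_k\delta_{u_k}$ and $\sum_lw_l\gamma_l\delta_{v_l}$. So $\pi_S$ is exactly $\rho$ times the product of its marginals, and
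$$\pi_S/\|\pi_S\|\in\mathcal M(\rho)\quad\text{whenever }S\ne\emptyset.\tag{A.2}$$

**Lemma A.1.** *If $S$ is admissible and $k\in S$, then*
$$\|\pi_S-\pi_{S\setminus k}-w_k\delta_{z_k}\|\le4w_k\ell_k(S).$$
*In particular $\|\pi_S-\pi_{S\setminus k}\|\le2w_k$.*

*Proof.* Let $\alpha',\gamma'$ solve (A.1) on $S\setminus k$. Put $D_\gamma=\sum_{j\ne k}w_j|\gamma_j-\gamma_j'|$, and define $D_\alpha$ likewise. Subtract the equations for $\gamma_j$ and $\gamma'_j$, take absolute values, multiply by $w_j$ and sum. Admissibility gives
$$D_\gamma\le\tfrac14D_\gamma+w_k\sum_{j\ne k}\rho_{jk}w_j.$$
With the analogous bound for $\alpha$, we obtain $D_\alpha+D_\gamma\le\frac43w_k\ell_k(S)$.

Including the diagonal terms, $\sum_l\rho_{jl}w_l$ and $\sum_j\rho_{jl}w_j$ are at most $5/4$. So the terms of $\pi_S$ that do not involve $k$ change in total by at most $\frac54(D_\alpha+D_\gamma)\le\frac53w_k\ell_k(S)$. The terms with exactly one index equal to $k$ have total mass at most $w_k\ell_k(S)$. The term $(k,k)$ differs from $w_k\delta_{z_k}$ by $w_k(1-\alpha_k\gamma_k)\le w_k\ell_k(S)$. Adding these proves the lemma. ∎

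*Proof of Theorem 3.3.* A Dirac mass belongs to $\mathcal M(\rho)$, so we may assume $\varepsilon\le1$. Note that $\varepsilon>0$.

**Step 1: trimming.** Let $\mathcal U_0=\{u:\int\rho(u,v)\mu_v(dv)\le2\eta\}$, and define $\mathcal V_0$ symmetrically. For almost every $u$, the set $G$ contributes at most $\eta$ to this integral. Markov's inequality, applied to the contribution of $G^c$, gives $\mu_u(\mathcal U_0^c)\le\varepsilon/(\eta N)$. The same holds for $\mathcal V_0$.

Choose $L<\infty$ with $\mu(\rho>L)\le\varepsilon/N$, and put
$$H=G\cap(\mathcal U_0\times\mathcal V_0)\cap\{\rho\le L\}.$$
Since $\rho\le r$ on $G$,
$$\int_{H^c}(r+\rho)\,d\mu_\otimes\le C\varepsilon/N.\tag{A.3}$$

**Step 2: planting and thinning.** Fix an integer $M\ge2L$. A *profile* is a measurable function $h:H\to[0,2]$. We use $M$ independent slots. A slot with profile $h$ holds a point $z_k\in H$ drawn from the sub-probability measure $h\rho\,\mu/M$, and is otherwise empty. For an empty slot set $w_k=0$. Then, for $F\ge0$,
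$$\mathbb E[w_kF(z_k)]=\frac1M\int_HF\,h\,d\mu.\tag{A.4}$$
Each slot also carries an independent variable $t_k$, uniform on $[1/8,1/4]$.

Let $\ell_k=\sum_{l\ne k}q_{kl}w_l$, summed over all occupied slots. The set
$$S=\{k\text{ occupied}:\ell_k\le t_k\}$$
is admissible, and we put $\pi=\pi_S$.

In this step and the next, different slots may have different profiles. By (A.4), the bound $h\le2$, and the definitions of $\mathcal U_0$ and $\mathcal V_0$,
$$\mathbb E[\ell_k\mid z_k=z]\le8\eta\qquad(z\in H).\tag{A.5}$$

**Step 3: the influence of one slot.** Let $\pi^{-k}$ be the result of the construction when slot $k$ is emptied. Its surviving set is $(S\setminus k)\cup D_k$, where $D_k$ consists of the slots that are discarded only because $k$ is present. Put $w(D_k)=\sum_{j\in D_k}w_j$ and
$$\mathcal R_k=\pi-\pi^{-k}-w_k\delta_{z_k}.$$

Deleting the elements of $D_k$ one at a time, Lemma A.1 gives $\|\pi^{-k}-\pi_{S\setminus k}\|\le2w(D_k)$. If $k\in S$ we apply the lemma once more. If $k$ is occupied but not in $S$, then $\ell_k>1/8$. In either case
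$$\|\mathcal R_k\|\le2w(D_k)+w_k\min(1,8\ell_k).\tag{A.6}$$

An occupied slot $j\ne k$ lies in $D_k$ exactly when $\ell_j-q_{jk}w_k\le t_j<\ell_j$. Given all the points, these events are independent in $j$, with probabilities at most $8q_{jk}w_k$. Therefore (A.5) and (A.6) give
$$\mathbb E\big[\|\mathcal R_k\|\,\big|\,z_k\big]\le24\,w_k\,\mathbb E[\ell_k\mid z_k]\le192\,\eta\,w_k\le w_k/2.\tag{A.7}$$

For the second moment, expand $w(D_k)^2$ and use the independence of distinct slots given $z_k$:
$$\mathbb E\,w(D_k)^2\le8\sum_{j\ne k}\mathbb E[w_j^2q_{jk}w_k]+(64\eta)^2\,\mathbb Ew_k^2.$$
Summed over $k$, the first term equals $8\sum_j\mathbb E[w_j^2\ell_j]\le64\eta\sum_j\mathbb Ew_j^2$. By (A.4),
$$\sum_k\mathbb Ew_k^2\le2\int_H\rho^{-1}d\mu\le2\varepsilon/N^2.$$
Let $\pi^{(k)}$ be the result of resampling slot $k$. Comparing both $\pi$ and $\pi^{(k)}$ with $\pi^{-k}$, and using (A.6), we conclude that
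$$\sum_k\mathbb E\|\pi-\pi^{(k)}\|^2\le C\varepsilon/N^2.\tag{A.8}$$

**Step 4: choosing the profile.** Let $\Pi(h)=\mathbb E\pi$ when all slots have profile $h$. By (A.4), the diagonal terms of $\pi$ contribute the measure $h\chi_h\,\mu$ on $H$, where
$$\chi_h(z)=\mathbb E[\alpha_1\gamma_1\mathbf 1_{1\in S}\mid z_1=z].$$
Since $1-\alpha_1\gamma_1\mathbf 1_{1\in S}\le8\ell_1$, we have $1-64\eta\le\chi_h\le1$.

By independence and (A.4), the off-diagonal terms contribute a measure bounded by $4\rho\,\mu_\otimes$. On $H$ this measure has a density $c_h\in[0,4\eta]$ with respect to $\mu$. Consequently
$$\mathcal Th=1+h-\frac{d\,\Pi(h)|_H}{d\mu}=1-c_h+h(1-\chi_h)$$
is again a profile.

We claim that $\mathcal T$ is a contraction in $L^1(H,\mu)$. If slot $k$ has profile $h$, and the other slots have any profiles, then
$$\mathbb E\pi=\mathbb E\pi^{-k}+\frac1M\int_H\Big(\delta_z+\rho(z)\,\mathbb E[\mathcal R_k\mid z_k=z]\Big)\,h(z)\,\mu(dz).$$
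Neither $\mathbb E\pi^{-k}$ nor the expression in parentheses depends on the profile of slot $k$. By (A.7), the second measure in the parentheses has norm at most $1/2$. Changing the profiles from $h$ to $h'$ one slot at a time therefore gives
$$\big\|\Pi(h)-\Pi(h')-(h-h')\mu|_H\big\|\le\tfrac12\|h-h'\|_{L^1(H,\mu)}.$$
This proves the claim.

The profiles form a closed subset of $L^1(H,\mu)$, so $\mathcal T$ has a fixed point. We use it from now on. Then $\mathbb E\pi=\mu$ on $H$, while $\mathbb E\pi\le4\rho\,\mu_\otimes$ on $H^c$. By (A.3),
$$\|\mathbb E\pi-\mu\|\le C\varepsilon/N.\tag{A.9}$$

**Step 5: the law of $N$ samples.** Let $Z=\|\pi\|$. By (A.8), (A.9) and Lemma D.1(a),
$$\mathbb E|Z-1|\le C\sqrt\varepsilon/N.$$
Put $\mu'=\pi/Z$ if $Z>0$, and let $\mu'$ be a fixed Dirac mass otherwise. By (A.2), $\mu'\in\mathcal M(\rho)$.

Let $\tilde\pi=\pi/\max(1,Z)$. This sub-probability measure is within $|Z-1|$ of both $\pi$ and $\mu'$. The map $\pi\mapsto\tilde\pi$ is radial projection onto the unit ball, so it is 2-Lipschitz. Hence Lemma D.2 and (A.8) give
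$$\|\mathbb E\tilde\pi^{\otimes N}-(\mathbb E\tilde\pi)^{\otimes N}\|\le C\varepsilon.$$
Sub-probability measures satisfy $\|P^{\otimes N}-Q^{\otimes N}\|\le N\|P-Q\|$. Therefore
$$\|\mathbb E(\mu')^{\otimes N}-\mu^{\otimes N}\|\le2N\,\mathbb E|Z-1|+C\varepsilon+N\|\mathbb E\pi-\mu\|\le C\sqrt\varepsilon.\qquad∎$$

*Proof of Corollary 3.4.* We may assume $N\le e^\Lambda$. Put $y=\eta r/N$, $\rho=Ny^\beta$ and $G=\{y\ge1\}$. Then $\mathcal M(\rho)=\mathcal M(r^\beta)$.

On $G$ we have $\rho\le\eta r$. Since $\beta\ge\lambda_*$, we also have $N/\rho\le y^{-\lambda_*}$ there. On $G^c$, since $1-\beta\le\lambda_*$, we have $1+\rho/r=1+\eta y^{\beta-1}\le2y^{-\lambda_*}$. Hence
$$\varepsilon\le2N\,\mathbb E_\mu y^{-\lambda_*}\le\frac2\eta N^{1+\lambda_*}e^{-\psi(\lambda_*)}=\frac2\eta(Ne^{-\Lambda})^{1+\lambda_*}\le\frac2\eta Ne^{-\Lambda}.$$
Now apply Theorem 3.3. ∎

## Appendix B: Proofs of the Results on the Two Losses

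For the sigmoid loss, $T$ and $g$ were defined in Subsection 2.2. We also put
$$\mathsf H=\sum_{i\sim j}\omega_{ij}(1-\omega_{ij})\bar\Phi_{ij}\bar\Phi_{ij}^\top.$$

For the CLIP loss we use the same letters, with $\vartheta=\theta$ and $\bar\phi=\phi/\max(R,|\phi|)$. The conditional $u|v$ contributes, for each $i$:

- $1-p(u^i|v^i)$ to $T$;
- $\sum_{j\sim i}p(u^j|v^i)\bar\phi_{ji}-\bar\phi_{ii}$ to $g$;
- the covariance matrix of $j\mapsto\bar\phi_{ji}$ under $p(\cdot|v^i)$ to $\mathsf H$.

The conditional $v|u$ contributes symmetrically. If no feature is clipped, then $Rg$ and $R^2\mathsf H$ are the gradient and Hessian of $N\mathsf L^N_{\sf sig}$, or of $2N\mathsf L^N_{\sf clip}$.

The first lemma shows that reusing samples as negatives costs only a constant factor in variance.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. For either loss, any $\mu\in\mathcal M_{\theta^*}$ and any $R\ge1$, at the true parameter we have $\mathbb Eg=0$ and*
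$$\operatorname{Var}T+\mathbb E|g|^2+\mathbb E|\mathsf H-\mathbb E\mathsf H|^2\le C_0\,\mathbb ET.$$

*Proof.* We use the following fact: if $J$ is a sum of independent $[0,1]$-valued variables and $\mathbb EJ\le1$, then $\mathbb EJ^2\le2\mathbb EJ$. Let $F$ be one of $T,g,\mathsf H$, and let $F_k$ be its value after deleting sample $k$, with $b$ unchanged. By Lemma D.1(a), the variance bound follows once $\sum_k\mathbb E|F-F_k|^2\le C\,\mathbb ET$.

*Sigmoid loss.* At the true parameter, $\omega_{ii}=b/(b+r)$, and $\omega_{ij}=r/(b+r)$ for $i\neq j$. The diagonal and off-diagonal terms of $g$ have expected sums $\mp N\int\frac{br}{b+r}\bar\Phi\,d\mu_\otimes$, which cancel. Each summand of $F$ has norm at most $\omega_{ij}$, so
$$|F-F_k|\le\omega_{kk}+\sum_{j\sim k,\,j\ne k}\omega_{kj}+\sum_{j\sim k,\,j\ne k}\omega_{jk}.$$
Given $u^k$, the first sum has independent terms and mean $\int\frac{br}{b+r}d\mu_v\le1$. The second sum is treated symmetrically. The fact above now gives the required bound.

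*CLIP loss.* It suffices to treat the conditional $u|v$. Condition on $\mathbf u=(u^1,\dots,u^N)$. The $v^i$ are then independent, with laws $r(u^i,\cdot)\mu_v$. For bounded $f$,
$$\sum_{i\sim j}\mathbb E\big[p(u^j|v^i)f(v^i)\mid\mathbf u\big]=\int\frac{r(u^j,v)}{\sum_{l\sim j}r(u^l,v)}\sum_{i\sim j}r(u^i,v)\,f(v)\,\mu_v(dv)=\mathbb E[f(v^j)\mid\mathbf u].$$
Taking $f=\bar\phi(u^j,\cdot)$ and summing over $j$ gives $\mathbb Eg=0$. Taking $f=1$ shows that $J_k=\sum_{i\sim k,\,i\ne k}p(u^k|v^i)$ has conditional mean at most one. Hence $\mathbb EJ_k^2\le2\mathbb EJ_k$.

The $i$-th summand of $F$ is a function of the probability vector $p(\cdot|v^i)$. It is 3-Lipschitz for the $\ell^1$ norm and vanishes at the point mass on $i$. Deleting $k\ne i$ moves this vector by $2p(u^k|v^i)$. Thus
$$|F-F_k|\le6\big(1-p(u^k|v^k)\big)+6J_k.$$
Since $\sum_kJ_k=\sum_k(1-p(u^k|v^k))\le T$, the required bound follows. ∎

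**Lemma B.2.** *Suppose that no feature is clipped, and let $\kappa$ be the smallest eigenvalue of $\mathsf H(\vartheta^*)$. For either loss and all $\vartheta$,*
$$|g(\vartheta)-g(\vartheta^*)|\ge e^{-2}\kappa\min\big(1,R|\vartheta-\vartheta^*|\big).$$
*If $|g(\vartheta^*)|<e^{-2}\kappa$, the loss has a unique minimizer.*

*Proof.* On the ball $|\vartheta-\vartheta^*|\le1/R$, every score changes by at most one. The weights $\omega(1-\omega)$ and the softmax probabilities therefore change by factors of at most $e^2$. A variance is a minimum of weighted sums of squares, so in both cases $\mathsf H(\vartheta)\succeq e^{-2}\mathsf H(\vartheta^*)$ on the ball. Elsewhere $\mathsf H\succeq0$.

Integrating $\nabla g=R\mathsf H$ along the segment from $\vartheta^*$ to $\vartheta$ gives the stated lower bound for the radial component of $g(\vartheta)-g(\vartheta^*)$. If $|g(\vartheta^*)|<e^{-2}\kappa$, the radial derivative of the loss is positive on the boundary of the ball. The loss is convex, and strictly convex on the ball, so it has a unique minimizer. ∎

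*Proof of Theorem 3.6.* **Part 1.** Let the data law be any member of any $\mathcal M_\theta$, and put $m=\mathbb ET$ at its true parameter. By Lemma B.1, $|g|^2\le Km/4$ with probability at least $1-\delta/2$. If $m\le K$, this already gives $|g|^2\le K(T+K)$. If $m>K$, Chebyshev's inequality gives $\mathbb P(T<m/2)\le4C_0/m\le\delta/2$, and the same conclusion holds with probability at least $1-\delta$.

**Part 2.** Since $b/(b+r)\le(b/r)^\lambda$ for all $\lambda\in[0,1]$,
$$\mathbb ET(\vartheta^*)=2N\,\mathbb E_\mu\frac b{b+r}\le2e^x.\tag{B.1}$$
So $T(\vartheta^*)<1/2$ with probability at least $1-4e^x$. Put $\vartheta^\circ=\vartheta^*-(0,\log b)$. On that event every margin $t_{ij}=y_{ij}\langle\vartheta^\circ,\Phi_{ij}\rangle$ is positive. The loss then tends to zero along $a\vartheta^\circ+(0,\log b)$ as $a\to\infty$. It is positive everywhere, so it has no minimizer.

**Part 3.** We first bound the expected Hessian from below. Let $\lambda$ attain the maximum in $E_{\sf sig}$. For a unit vector $\xi$,
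$$\xi^\top\mathbb E\mathsf H(\vartheta^*)\,\xi=N\int\frac{br}{b+r}\langle\xi,\bar\Phi\rangle^2d\mu_\otimes=e^x\,\mathbb E_{Q_\lambda}\Big[\frac{(r/b)^\lambda}{1+r/b}\langle\xi,\bar\Phi\rangle^2\Big].$$

Put $s_0=\mathbb E_{Q_\lambda}\log(r/b)=\psi'(\lambda)-\log b$. Differentiation is justified up to the endpoints because $(1+r)|\log r|$ is $\mu_\otimes$-integrable. Jensen's inequality gives $\psi'(1)\le0\le\log b$. Optimality of $\lambda$ therefore implies $s_0\le0$ and $\lambda s_0=0$. It follows that the fraction in the last expectation is at least $\frac12e^{-40W}$ whenever $|\log(r/b)-s_0|\le40W$.

This last condition fails with $Q_\lambda$-probability at most $1/1600$, and $Q_\lambda(|\Phi|>R)\le1/1000$. The third regularity condition now gives
$$\xi^\top\mathbb E\mathsf H(\vartheta^*)\,\xi\ge\frac{e^{x-42W}}{800R^2}.\tag{B.2}$$

Next, $E_{\sf sig}\le I\le e^{2W}$, by Jensen's inequality and the first regularity condition. Hence $\log N\le e^{2W}+x$. If $x\ge C_\delta W$ with $C_\delta$ large, the right side of (B.2) is at least $2e^{0.9x}$, and $D:=R|\vartheta^\circ|\le e^{0.1x}$.

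Some feature is clipped with probability at most $2N^2\exp(-e^{-W}R)=\delta/1000$. By Lemma B.1 and (B.1), with probability at least $1-\delta$ there is no clipping and
$$T(\vartheta^*)\le C_\delta e^x,\qquad|g(\vartheta^*)|\le C_\delta e^{x/2},\qquad\kappa\ge e^{0.9x}.\tag{B.3}$$
On this event Lemma B.2 provides a unique minimizer. Since $g$ vanishes there, $\hat\theta\in\widehat\Theta_{\sf sig}$.

It remains to bound the whole confidence set. For $\omega\in[0,1]$ and real $t$ we have $\omega\le\omega t+(1-t)_+$. Also $|t_{ij}|\le D$, and $\omega_{ij}(\vartheta^*)\ge1/4$ whenever $t_{ij}\le1$. Hence, for every $\vartheta$,
$$T(\vartheta)\le-R\langle\vartheta^\circ,g(\vartheta)\rangle+\sum_{i\sim j}(1-t_{ij})_+\le D|g(\vartheta)|+4(1+D)T(\vartheta^*).$$
If $|g(\vartheta)|^2\le K(T(\vartheta)+K)$, this and (B.3) imply $|g(\vartheta)|\le C_\delta e^{0.55x}$. Lemma B.2 then gives $|\vartheta-\vartheta^*|\le C_\delta e^{-0.35x}\le e^{-x/3}$. ∎

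*Proof of Theorem 3.8.* Put $t=1/(1+\lambda)$ and $\zeta(v)=\int r(u,v)^t\mu_u(du)$. By Jensen's inequality,
$$\zeta(v)^{1+\lambda}=\big(\mathbb E_\mu[r^{-\lambda t}\mid v]\big)^{1/t}\le\mathbb E_\mu[r^{-\lambda}\mid v].$$
For $\lambda>0$, equality almost everywhere would make $r(\cdot,v)$ constant, and hence $r=1$. Thus $\psi_{u|v}(\lambda)>\psi(\lambda)$, and symmetrically.

Next we apply Gallager's argument to a batch indexed by $1,\dots,B$. With $r_j=r(u^j,v^1)$,
$$1-p(u^1|v^1;\theta^*)\le\min\Big(1,\sum_{j\ge2}\frac{r_j}{r_1}\Big)\le\Big(\sum_{j\ge2}\frac{r_j^t}{r_1^t}\Big)^\lambda.$$
Apply Jensen's inequality in $u^2,\dots,u^B$, and use $1-t\lambda=t$. The expectation is at most $b^\lambda\int\zeta^{1+\lambda}d\mu_v$. Optimizing over $\lambda$ for each conditional gives
$$\mathbb ET(\theta^*)\le2Ne^{-E_{\sf clip}}.\tag{B.4}$$
If $T(\theta^*)<1/2$, each matched score strictly exceeds the other scores in its row and column. The loss, which is positive, then decreases strictly to zero along $a\theta^*$. Markov's inequality completes the proof. ∎

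## Appendix C: Gaussian Proofs and Other Examples

We verify the third regularity condition using Lemma D.1(b) and the following bound, valid for unit vectors $\xi$:
$$\mathbb E\langle\xi,\Phi\rangle^2\ge\frac{\min\big(1,\lambda_{\min}(\operatorname{Cov}\phi)\big)}{(1+|\mathbb E\phi|)^2}.\tag{C.1}$$
To prove it, write $\xi=(\xi',\xi_0)$ and split the second moment into variance and squared mean. Then note that the map $(\xi',\xi_0)\mapsto(\xi',\xi_0+\langle\xi',\mathbb E\phi\rangle)$ has an inverse of norm at most $1+|\mathbb E\phi|$.

*Proof of Theorem 4.1.* Passing to canonical coordinates changes norms by bounded factors, and $\sigma_1\le1-\bar c^{-2}$. In these coordinates
$$\log r=I+\sum_k\frac{2\sigma_ku_kv_k-\sigma_k^2(u_k^2+v_k^2)}{2(1-\sigma_k^2)}.$$
Thus $Q_\lambda$ is a centered Gaussian. In the $k$-th plane its precision matrix has eigenvalues $(1\pm\lambda\sigma_k)/(1\pm\sigma_k)$. Computing the determinant gives the formula for $\psi$.

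These eigenvalues lie in $[1/C,C]$. For $z\sim\mathcal N(0,\Sigma)$ we have $\operatorname{Var}(z^\top\xi z)=2|\Sigma^{1/2}\xi\Sigma^{1/2}|^2$, which under $Q_\lambda$ is comparable to $|\xi|^2$. In particular $\operatorname{Var}_{Q_\lambda}\log r\le C\sum_k\sigma_k^2\le CI$, which is the second regularity condition. The first holds because $|\vartheta^*|\le Cd$ and $|\Phi|\le1+|z|^2$. The third follows from (C.1), the bound $|\mathbb E\phi|\le Cd$, and Lemma D.1(b,c).

Next fix one canonical pair. Put $t=1/(1+\lambda)$, $a=\sigma^2/(1-\sigma^2)$ and $\varsigma=(1-\sigma^2)(1+ta)$. A Gaussian integral gives
$$\zeta(v)^{1+\lambda}=(1-\sigma^2)^{-1/2}(1+ta)^{-(1+\lambda)/2}\exp\Big(\frac{v^2}2-\frac{v^2}{2\varsigma}\Big).\tag{C.2}$$
Its mean under $\mathcal N(0,1)$ is $(1+ta)^{-\lambda/2}$. This gives the formula for $\psi_{u|v}$, and by symmetry for $\psi_{v|u}$.

The pair contributes $\frac12(1-t)\log(1+ta)$ to $\psi_{u|v}/(1+\lambda)$. This is nonincreasing on $t\in[\frac12,1]$, because
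$$\log(1+ta)\ge\frac{ta}{1+ta}\ge\frac{(1-t)a}{1+ta}.$$
So the maximum is at $\lambda=1$, which gives $\Lambda_{\sf clip}$.

By concavity, $\log(1-\lambda^2\sigma^2)\ge\lambda^2\log(1-\sigma^2)$. Hence $\psi\ge\lambda(1-\lambda)I$ and $\Lambda\ge(3-2\sqrt2)I$. The tangents to the concave function $\psi$ at its endpoints give $\psi\le CI\min(\lambda,1-\lambda)$. Together these bounds keep $\lambda_*$ away from $0$ and $1$, so $\beta\le1-1/C$.

Finally, for a single pair consider $\big(\Lambda_{\sf clip}-\psi(\lambda)/(1+\lambda)\big)/I$ as a function of $(\sigma,\lambda)$. It is positive for $\sigma>0$ by Theorem 3.2(c). It extends continuously to $\sigma=0$, with value $\frac14-\frac{\lambda(1-\lambda)}{1+\lambda}>0$. By compactness it is at least $1/C$. Summing over the pairs at $\lambda=\lambda_*$ gives $\Lambda_{\sf clip}-\Lambda\ge I/C$. ∎

*Proof of Theorem 4.2.* It suffices to prove, for all unit $\xi$, that
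$$\xi^\top\mathbb E\mathsf H(\theta^*)\,\xi\ge e^{x-CW}/R^2.\tag{C.3}$$
Indeed $E_{\sf clip}\le I$ by Theorem 4.1. So (C.3), (B.4) and Lemma B.1 give (B.3) exactly as before, and Lemma B.2 yields the conclusion.

One of the pairs of blocks $(\xi_{uu},\xi_{uv})$ and $(\xi_{vv},\xi_{uv})$ has norm at least $1/2$. By symmetry assume it is the first, and keep only the contribution of the conditional $u|v$. Put
$$r_j=r(u^j,v),\qquad\Delta=\langle\xi,\bar\phi(u^1,v)-\bar\phi(u^2,v)\rangle.$$
The law of $(u^1,\dots,u^B,v^1)$ has density $r_1$ with respect to $\mu_u^{\otimes B}\otimes\mu_v$. The softmax variance is symmetric in the $u^j$, so we may replace this density by $B^{-1}\sum_jr_j$. Writing the variance as a sum over pairs of indices gives
$$\xi^\top\mathbb E\mathsf H\,\xi\ge\frac{Nb}2\int\frac{r_1r_2}{\sum_jr_j}\,\Delta^2\,d\mu_u^{\otimes B}\,d\mu_v.$$

Let $\lambda$ attain the maximum in $E_{\sf clip}$, define $t$ and $\zeta$ as before, and put $A_j=r_j^t/(b\zeta(v))$. Given $v$, the sum $\sum_{j\ge3}A_j$ has mean at most one. With probability at least $1/2$ it is at most $2$, and then $\sum_{j\ge3}A_j^{1+\lambda}\le4$. Introduce the probability measure
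$$\widetilde Q=e^{\psi_{u|v}(\lambda)}\,r_1^t\,r_2^t\,\zeta^{\lambda-1}\;\mu_u\otimes\mu_u\otimes\mu_v.$$
Substituting $r_j=(b\zeta A_j)^{1+\lambda}$, we obtain
$$\xi^\top\mathbb E\mathsf H\,\xi\ge\frac{e^x}4\,\mathbb E_{\widetilde Q}\Big[\frac{(A_1A_2)^\lambda}{A_1^{1+\lambda}+A_2^{1+\lambda}+4}\,\Delta^2\Big].\tag{C.4}$$

Differentiating the definition of $\psi_{u|v}$ shows that
$$s_0:=\mathbb E_{\widetilde Q}\log A_1=\psi_{u|v}'(\lambda)-\log b.$$
By optimality, $s_0=0$ if $0<\lambda<1$, while $s_0\le0$ if $\lambda=0$, and $s_0\ge0$ if $\lambda=1$. In each case the fraction in (C.4) is at least $1/6$ at $A_1=A_2=e^{s_0}$. It is therefore at least $e^{-4y}/6$ whenever $|\log A_j-s_0|\le y$ for $j=1,2$.

Under $\widetilde Q$ the canonical coordinates are independent. By (C.2), $v_k\sim\mathcal N(0,\varsigma_k)$. Given $v_k$, the variables $u_k^1,u_k^2$ are independent with law
$$\mathcal N\big(t\sigma_kv_k/\varsigma_k,\ (1-\sigma_k^2)/\varsigma_k\big).$$
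So $\widetilde Q$ is a centered Gaussian whose covariance has eigenvalues in $[1/C,C]$. Up to an additive constant, $\log A_j$ is a sum of quadratic forms in the canonical pairs, with coefficients $O(\sigma_k)$. Its variance is thus at most $CI$.

The quadratic form $\langle\xi,\phi(u^1,v)-\phi(u^2,v)\rangle$ has variance at least $1/C$. By Lemma D.1(b,c), its modulus exceeds $1/C$ with probability at least $1/144$. Take $y=CW$, with this constant and the one defining $W$ large. Then the event that $|\log A_j-s_0|>y$ or $|\phi(u^j,v)|>R$ for some $j\in\{1,2\}$ has probability at most $1/288$. Inserting these bounds in (C.4) proves (C.3). ∎

*Proof of Proposition 3.7.* In both cases the first regularity condition follows from boundedness of the features.

(a) Under $Q_\lambda$, the variable $s=\langle u,v\rangle$ has density proportional to $e^{V(s)}$, where
$$V(s)=(1-\lambda)\theta^*s+\tfrac{d-3}2\log(1-s^2).$$
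Since $V''\le-(d-3)$, Lemma D.1(d) gives $\operatorname{Var}(\theta^*s)\le Cd$. The mode is nonnegative, and $V'\le\theta^*+d$ on $[-\frac12,1)$. Integrating over an interval of length $1/(\theta^*+d)$ to the left of the mode shows that the density is at most $e(\theta^*+d)$. This gives the third condition for $\xi=(\xi',\xi_0)$ with $|\xi'|\ge\frac12$. If $|\xi'|<\frac12$, then $|\xi's+\xi_0|\ge\frac13$ always.

(b) The measure $Q_\lambda$ is a product of $n$ identical factors. Their densities with respect to the fixed model are bounded above and below, uniformly in $\lambda$. Hence $\operatorname{Var}\log r\le Cn$, $\lambda_{\min}(\operatorname{Cov}\phi)\ge n/C$ and $|\mathbb E\phi|\le Cn$. The centered part of $\langle\xi,\Phi\rangle$, if nonzero, has kurtosis at most $3+C/n$. For large $n$ this gives $\|\langle\xi,\Phi\rangle\|_{L^4}\le3\|\langle\xi,\Phi\rangle\|_{L^2}$. Now apply (C.1) and Lemma D.1(b). ∎

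## Appendix D: Useful Inequalities

**Lemma D.1.** *The following facts are standard.*

*(a) (Efron–Stein [4].) Let $F$ be a square-integrable, vector-valued function of independent variables. If $F_k$ does not depend on the $k$-th variable, then $\mathbb E|F-\mathbb EF|^2\le\sum_k\mathbb E|F-F_k|^2$. The same holds if $F_k$ is obtained by resampling that variable.*

*(b) (Paley–Zygmund [4].) If $\|P\|_{L^4}\le3\|P\|_{L^2}$, then $\mathbb P\big(|P|\ge\frac12\|P\|_{L^2}\big)\ge1/144$.*

*(c) (Hypercontractivity [10].) A polynomial of degree at most two in a Gaussian vector satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$.*

*(d) (Brascamp–Lieb [5].) A density proportional to $e^V$ on an interval, with $V''\le-m<0$, has variance at most $1/m$.*

**Lemma D.2.** *Let $\pi=\pi(X)$ be a finitely supported sub-probability measure depending measurably on independent variables $X_1,\dots,X_M$. Let $\pi^{(k)}$ be obtained by resampling $X_k$. Then*
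$$\big\|\mathbb E\pi^{\otimes N}-(\mathbb E\pi)^{\otimes N}\big\|\le\frac{N^2}4\sum_k\mathbb E\|\pi-\pi^{(k)}\|^2.$$

*Proof.* We apply the covariance identity of [6] to measures. Let $X'$ be an independent copy of $X$. Let $X^{[k]}$ have its first $k$ coordinates taken from $X'$ and the rest from $X$. Put $\Delta_k=\pi(X^{[k-1]})-\pi(X^{[k]})$, and use $X'_k$ to define $\pi^{(k)}$. Then
$$\mathbb E\pi^{\otimes(n+1)}-\mathbb E\pi^{\otimes n}\otimes\mathbb E\pi=\sum_k\mathbb E\big[\pi^{\otimes n}\otimes\Delta_k\big]=\frac12\sum_k\mathbb E\Big[\big(\pi^{\otimes n}-(\pi^{(k)})^{\otimes n}\big)\otimes\Delta_k\Big].$$
The second equality holds because exchanging $X_k$ and $X_k'$ replaces $\pi$ by $\pi^{(k)}$ and changes the sign of $\Delta_k$.

The first factor in the last expectation has norm at most $n\|\pi-\pi^{(k)}\|$, and $\Delta_k$ has the law of $\pi-\pi^{(k)}$. By the Cauchy–Schwarz inequality, the whole expression has norm at most $\frac n2\sum_k\mathbb E\|\pi-\pi^{(k)}\|^2$. Tensoring with $(\mathbb E\pi)^{\otimes(N-n-1)}$ and summing over $n=1,\dots,N-1$ proves the lemma. ∎
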